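# Inexact proximal algorithms for convex minimization: worst-case rates and the critical dimension log log N

Claude

*Autonomous unpublished manuscript*

**Abstract** Fuentes, Malick and Lemaréchal studied the proximal algorithm with inner iterations stopped at a fixed relative error $\sigma\in(0,1)$ and proximal parameters in a fixed positive interval. They proved that it produces a minimizing sequence for every continuously differentiable convex function on $\mathbb R^n$. Their theorem gives no rate. Under the same assumptions, we study how the worst error $W(n,N)$ in objective value after $N$ iterations, divided by the squared initial distance, depends jointly on $N$ and on the dimension $n$.

For $n\ge2$ and large $N$ we prove that $W(n,N)\le N^{-1}\exp\big(C(\log N)^{n/(n+2)}\big)$, with $C$ independent of $n$. This is sharp, up to the value of $C$, whenever $n^2\ge\log\log N\cdot\log\log\log N$. We also locate the critical dimension. When $n$ varies with $N$, the rate is $N^{-1+o(1)}$ if and only if $n/\log\log N\to0$. It is $N^{-\sqrt{1-\sigma^2}+o(1)}$, the slowest possible, if and only if $n/\log\log N\to\infty$.

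**Keywords** Proximal algorithm · Relative error · Worst-case complexity · Convex geometry

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction, background, results

### 1.1 Proximal iterations, relative errors

Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable. To compute

$$\inf_{x\in\mathbb R^n}f(x),\tag{1.1}$$

the proximal algorithm moves from $x_k$ to an approximate solution $x_{k+1}$ of

$$\min_y\ f(y)+\frac1{2t_k}\|y-x_k\|^2.\tag{1.2}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $\Delta x_k=x_{k+1}-x_k$. Fuentes, Malick and Lemaréchal [FML12] accept $x_{k+1}$ when it passes two tests:

$$f_k-f_{k+1}\ge\frac{m_1}2\|g_{k+1}\|\,\|\Delta x_k\|,\tag{1.3}$$

$$\|\Delta x_k+t_kg_{k+1}\|\le\sigma\max\{t_k\|g_{k+1}\|,\|\Delta x_k\|\}.\tag{1.4}$$

The tolerance $\sigma\in(0,1)$, which they call $m_2$, is fixed. The test (1.4) is due to Solodov and Svaiter [SS99], whose method follows it with a projection step. No such correction is made here.

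The main result for convex functions, [FML12, Theorem 2.7], states that (1.4) and

$$0<t_{\min}\le t_k\le t_{\max}<+\infty\tag{1.5}$$

imply $f_k\to\inf f$, whether or not $f$ has a minimizer. We keep exactly these assumptions and ask how fast the convergence is.

### 1.2 Measuring the speed of convergence

Exact proximal iterates satisfy $f_N-f(z)\le\|x_0-z\|^2/(2Nt_{\min})$ for every $z$ [Gül91]. This suggests studying

$$W(n,N):=\sup\frac{f(x_N)-f(z)}{\|x_0-z\|^2}.\tag{1.6}$$

The supremum is over all continuously differentiable convex $f$ on $\mathbb R^n$, all sequences satisfying (1.4) and (1.5) for $k<N$, and all $z\ne x_0$.

Earlier work on relative errors mostly changes the method or strengthens the assumptions.

- With additional extragradient or momentum steps, one obtains rates that do not depend on $n$ [MS13, BTB23].
- Without correction, cluster points are optimal [HS05], and bounded sequences converge under a Kurdyka–Łojasiewicz inequality [ABS13]. The need for corrections in general is discussed in [GIS01].
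- The recent complexity bounds of [LSV26] for the uncorrected method assume summable tolerances.

The usual argument for descent methods also gives a bound $O(1/N)$, with a constant involving the diameter of the initial sublevel set. That diameter may be infinite. It cannot simply be replaced by $\|x_0-z\|$, because (1.4) allows the iterates to move away from $z$ while $f$ decreases.

### 1.3 Bringing in the dimension

Such an outward drift needs room. Each gradient defines a half-space containing all later iterates, and in $\mathbb R^n$ these constraints accumulate. The same observation underlies the length estimates for steepest descent curves [MP91] and their relaxations [DDD19]. We use it to determine how much room is needed for $N$ iterations.

For $N\ge3$, set

$$a:=\sqrt{1-\sigma^2},\qquad \ell:=\frac{\log\log N}{n},\qquad \rho(n,N):=-\frac{\log W(n,N)}{\log N}.\tag{1.7}$$

Thus $W=N^{-\rho}$. Throughout, a *constant* is a positive number depending only on $\sigma,t_{\min},t_{\max}$, and never on $n$ or $N$. The letters $c,C$ denote constants that may change from line to line. "Large" means larger than a constant, and $\asymp$ means equality up to constant factors.

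Our main result, Theorem 3.6, has three parts.

1. For large $N$ and $n^2\ge\log\log N\cdot\log\log\log N$,
$$\log\big(N\,W(n,N)\big)\asymp(\log N)^{1-2/n}.\tag{1.8}$$
2. For any dimensions $n=n(N)\ge2$, we have $\rho\to1$ if and only if $\ell\to\infty$, and $\rho\to a$ if and only if $\ell\to0$.
3. For large $n$, a bound $W(n,N)\le K(n)/N$ valid for all $N$ requires $K(n)\ge\exp\exp\exp(cn)$.

Section 2 proves the upper bounds, and Section 3 constructs the slow sequences. We first record two consequences of (1.4). The first appears in the proof of [FML12, Proposition 1.1], where it is credited to [HS05].

**Proposition 1.1** *The test* (1.4) *implies*

$$-\langle g_{k+1},\Delta x_k\rangle\ge a\,\|g_{k+1}\|\,\|\Delta x_k\|,\tag{1.9}$$

$$-\langle g_{k+1},\Delta x_k\rangle\ge(1-\sigma)\,t_k\|g_{k+1}\|^2.\tag{1.10}$$

*In particular, $(f_k)$ is nonincreasing, and* (1.3) *holds whenever $m_1\le2a$.*

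*Proof* Drop the indices. Let $P$ and $Q$ be the larger and the smaller of $t\|g\|$ and $\|\Delta x\|$. Squaring (1.4) gives

$$-2t\langle g,\Delta x\rangle\ge a^2P^2+Q^2\ge2aPQ,$$

which is (1.9). If $Q=t\|g\|$, the middle term is at least $(2-\sigma^2)t^2\|g\|^2$, and (1.10) follows. If $P=t\|g\|$, then (1.10) follows from $\langle g,\Delta x+tg\rangle\le\sigma t\|g\|^2$. Finally, $f_k-f_{k+1}\ge-\langle g_{k+1},\Delta x_k\rangle$ by convexity. □

## 2 Convergence analysis

The upper bounds are collected in Theorem 2.6. They come from comparing the distance that the iterates drift with the decrease of $f$ that this drift forces.

Fix $n\ge2$ and data admissible in (1.6). After translation, $z=0$ and $f(0)=0$. We may assume $f_N>0$. Then $\langle g_k,x_k\rangle\ge f_k>0$ for $k\le N$, so $g_k\neq0$, and (1.10) gives $\Delta x_k\ne0$ for $k<N$.

Consider the affine minorants $\varphi_k(y)=f_{k+1}+\langle g_{k+1},y-x_{k+1}\rangle$ of $f$. From (1.9) and $\varphi_k(0)\le0$ we obtain

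$$0<f_{k+1}\le\varphi_k(y)\le\langle g_{k+1},y\rangle\quad\text{for }y\in[x_k,x_{k+1}],\qquad\varphi_k(x_k)\le f_k.\tag{2.1}$$

The polygonal path through $x_0,\dots,x_N$ therefore avoids the origin. At a point $x$ of the segment $[x_k,x_{k+1}]$, put

$$r=\|x\|,\quad u=\frac xr,\quad d=\frac{\Delta x_k}{\|\Delta x_k\|},\quad\nu=\frac{g_{k+1}}{\|g_{k+1}\|},\quad\eta=\langle\nu,u\rangle\in(0,1].$$

At a vertex, either adjacent segment may be used. We parametrize the path as $x(s)$, with $x(0)=x_0$ and $\dot x=r\,d$, and write $r_0=\|x_0\|$.

**Lemma 2.1** *For $s'\ge s$,*

$$\langle\nu(s),x(s')\rangle\le\langle\nu(s),x(s)\rangle.\tag{2.2}$$

*Moreover, away from the vertices,*

$$\frac{\mathrm d}{\mathrm ds}\log r=\langle u,d\rangle\le\sigma.\tag{2.3}$$

*Proof* Let $x(s)$ lie on $[x_k,x_{k+1}]$. By (1.9), the function $\langle\nu(s),\cdot\rangle$ decreases along this segment. Every point $y$ of a later segment satisfies $f(y)\le f_{k+1}$, hence $\langle g_{k+1},y-x_{k+1}\rangle\le0$. This proves (2.2).

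By (1.9) again, $d$ is the sum of a negative multiple of $\nu$ and a vector of norm at most $\sigma$. Since $\langle u,\nu\rangle>0$, we obtain (2.3). □

Let $\bar s$ be the first time at which $r$ reaches its maximum over the path. Define

$$D:=\log\frac{r(\bar s)}{r_0},\qquad L:=\int_0^{\bar s}\frac{\mathrm ds}{\eta(s)}.\tag{2.4}$$

The error is small if the drift $D$ is small, and also if $L$ is large.

**Lemma 2.2** *With $A=1/((1-\sigma)t_{\min})$, we have*

$$f_N\le A\,r_0^2\,\min\Big\{e^{-aL},\ \frac{e^{2D}}N\Big\}.\tag{2.5}$$

*Proof* On $[x_k,x_{k+1}]$, (1.9) and (2.1) give

$$\frac{\mathrm d}{\mathrm ds}\log\varphi_k(x(s))\le-\frac{a\,r\|g_{k+1}\|}{\langle g_{k+1},x\rangle}=-\frac a\eta.$$

At a vertex we have $\varphi_{k+1}(x_{k+1})\le f_{k+1}=\varphi_k(x_{k+1})$. Integration therefore yields $f_N\le\varphi_0(x_0)e^{-L}$.

Put $\phi_k=\varphi_k(x_k)$. By (1.10) and (2.1),

$$(1-\sigma)t_k\|g_{k+1}\|^2\le\phi_k-f_{k+1},\qquad\phi_k\le\|g_{k+1}\|\,\|x_k\|.$$

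For $k=0$ these imply $\phi_0\le r_0^2/((1-\sigma)t_0)$, which proves the first bound. For general $k$ they imply

$$(1-\sigma)t_k\le r(\bar s)^2\,\frac{\phi_k-f_{k+1}}{\phi_k^2}\le r(\bar s)^2\Big(\frac1{f_{k+1}}-\frac1{f_k}\Big).$$

Summing over $k<N$ proves the second bound. □

It remains to bound $D$ in terms of $L$. Our first estimate is useful in low dimension. It measures caps in a parallel body, a device from convex approximation that goes back to Dudley [Dud74].

**Lemma 2.3** *We have $D\le1+324\,L^{n/(n+2)}$.*

*Proof* Let $J=\lfloor D\rfloor$, and assume $J\ge1$. The interval $[0,\bar s]$ contains successive intervals $I_0,\dots,I_{J-1}$, with disjoint interiors, such that on $I_j$ the radius goes from $r_0e^j$ to $r_0e^{j+1}$ and stays between these values. By (2.3), each $I_j$ has length at least $1$.

Choose a time in $I_j$ at which $1/\eta$ is at most its average over $I_j$. Denote by $y_j,\nu_j,\eta_j$ the values of $x,\nu,\eta$ at that time. Then $\sum_j1/\eta_j\le L$. We claim that

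$$\sum_j\eta_j^{n/2}\le18^n.\tag{2.6}$$

A maximal set of unit vectors with mutual distances greater than $1$ has at most $3^n$ elements. To each $j$ we can assign an element $\omega$ of this set with $\langle\omega,y_j\rangle\ge\|y_j\|/2$. Group the indices according to $\omega$ and to their residue modulo $3$. There are at most $3^{n+1}$ groups.

Fix a group. The points $v_j=y_j/\langle\omega,y_j\rangle$ lie in the hyperplane $\Pi=\{\langle\omega,\cdot\rangle=1\}$, within distance $\sqrt3$ of $\omega$. If $i>j$ belong to the group, then $\|y_i\|\ge e^2\|y_j\|$, so $\langle\omega,y_i\rangle\ge2\langle\omega,y_j\rangle$. By (2.2),

$$\langle\nu_j,v_j-v_i\rangle\ge\frac{\langle\nu_j,y_j\rangle}{2\langle\omega,y_j\rangle}\ge\frac{\eta_j}2.$$

Let $\bar\nu_j$ be the normalized projection of $\nu_j$ onto $\omega^\perp$. This projection can vanish only for the last index of the group, in which case we take any unit vector of $\omega^\perp$. Then $\langle\bar\nu_j,v_j-v_i\rangle\ge\eta_j/2$ as well.

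The caps

$$E_j=\{v\in\Pi:\ \|v-v_j\|\le1,\ \langle\bar\nu_j,v-v_j\rangle>1-\eta_j/2\}$$

are pairwise disjoint. Indeed, $v\in E_i$ with $i>j$ implies $\langle\bar\nu_j,v-v_j\rangle\le1-\eta_j/2$. All these caps lie within distance $3$ of $\omega$.

To bound the volume of $E_j$ from below, put $\theta=\eta_j/4$. Take orthonormal coordinates in $\Pi$ centered at $v_j$, with first axis $\bar\nu_j$. The map

$$(\xi_1,\xi')\mapsto(1-\theta+\theta\xi_1,\sqrt\theta\,\xi')$$

sends the open unit ball into $E_j$, because $(1-\theta+\theta\xi_1)^2\le1-\theta+\theta\xi_1^2$. Its determinant is $\theta^{n/2}$. Comparing volumes in $\Pi$ gives $\sum(\eta_j/4)^{n/2}\le3^{n-1}$ within each group, and (2.6) follows.

Finally, Hölder's inequality gives

$$J\le\Big(\sum_j\frac1{\eta_j}\Big)^{\frac n{n+2}}\Big(\sum_j\eta_j^{n/2}\Big)^{\frac2{n+2}}\le324\,L^{\frac n{n+2}}.\qquad\square$$

In higher dimension we need a finer argument. It shows that a path with nearly maximal drift visits many directions whose mutual inner products are at most slightly positive. These directions are counted by the following weak form of Rankin's bound [Ran55].

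**Lemma 2.4** *Let $0<\varepsilon\le1/32$. A family of unit vectors in $\mathbb R^n$ with mutual inner products at most $2\varepsilon$ has at most $\varepsilon^{-3/2}e^{16\varepsilon n}$ members.*

*Proof* To each member $u_j$ associate the set $\{v:\|v\|\le1,\ \langle v,u_j\rangle\ge2\sqrt\varepsilon\}$. If a point belongs to $M$ of these sets, the corresponding vectors satisfy

$$4\varepsilon M^2\le\Big\|\sum u_j\Big\|^2\le M+2\varepsilon M^2,$$

so $M\le1/(2\varepsilon)$.

Each set contains a cylinder of height $2\sqrt\varepsilon$ and radius $\sqrt{1-16\varepsilon}$. The unit ball lies in a cylinder of height $2$ and radius $1$. Each set thus occupies a fraction at least $\sqrt\varepsilon\,(1-16\varepsilon)^{n/2}\ge\sqrt\varepsilon\,e^{-16\varepsilon n}$ of the ball. The result follows by comparing volumes. □

**Lemma 2.5** *We have*

$$2D\le(1-a)L.\tag{2.7}$$

*Moreover, for every $\varepsilon\in(0,1/32]$,*

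$$2D\,(1+c\varepsilon^2)\le(1-a)L+Ce^{16\varepsilon n}.\tag{2.8}$$

*Proof* Put $b=\sqrt{2-2a}$, $w=\nu+d-bu$ and $\mu=\langle u,\nu+d\rangle$. By (1.9), $\|\nu+d\|\le b$. Hence $|\mu|\le b$ and $\|w\|^2\le2b(b-\mu)$.

Since $\eta>0$ and $\eta+\langle u,d\rangle=\mu$, we have $\eta\langle u,d\rangle\le\max\{\mu,0\}^2/4$. Therefore

$$\frac{1-a}2-\eta\langle u,d\rangle\ge\frac{b^2-\max\{\mu,0\}^2}4\ge\frac{b(b-\mu)}8\ge\frac{\|w\|^2}{16}.$$

Dividing by $\eta\le1$ and integrating gives

$$(1-a)L-2D\ge\frac18\int_0^{\bar s}\|w\|^2\,\mathrm ds.\tag{2.9}$$

This proves (2.7). To obtain (2.8), we bound the integral from below.

For $0\le j\le\lfloor D\rfloor$, let $s_j$ be the first time at which $r=r_0e^j$, and put $u_j=u(s_j)$. By (2.3), $s_i-s_j\ge i-j$ for $i>j$. Since $\sigma^2=(1-a)(1+a)<b^2$, the constant $\kappa=b-\sigma$ lies in $(0,\sqrt2)$.

The equation $\dot x=rd$ can be written $\dot x=bx-r(\nu-w)$. For $i>j$, variation of constants gives

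$$u_j=h(s_i)\,u_i+\int_{s_j}^{s_i}h(s)\big(\nu(s)-w(s)\big)\,\mathrm ds,\qquad h(s):=e^{-b(s-s_j)}\frac{r(s)}{r(s_j)}.$$

By (2.3), $0<h(s)\le e^{-\kappa(s-s_j)}$. For $s\in[s_j,s_i]$, (2.2) and (2.3) also give

$$\langle\nu(s),u_i\rangle\le\min\big\{1,e^{(s-s_j)-(i-j)}\big\}\le e^{\frac\kappa2[(s-s_j)-(i-j)]}.$$

Taking the inner product of the formula for $u_j$ with $u_i$, we obtain

$$\langle u_j,u_i\rangle\le Ce^{-\kappa(i-j)/2}+\beta_j,\qquad\beta_j:=\int_{s_j}^{\bar s}e^{-\kappa(s-s_j)}\|w(s)\|\,\mathrm ds.\tag{2.10}$$

The Cauchy–Schwarz inequality and the spacing of the $s_j$ yield

$$\sum_j\beta_j^2\le\frac1{\kappa(1-e^{-\kappa})}\int_0^{\bar s}\|w\|^2\,\mathrm ds.$$

Choose a positive integer $M\le C\varepsilon^{-1/2}$ such that the exponential term in (2.10) is at most $\varepsilon$ whenever $i-j\ge M$. Within each residue class modulo $M$, Lemma 2.4 applies to the vectors $u_j$ with $\beta_j\le\varepsilon$. Thus at most $C\varepsilon^{-2}e^{16\varepsilon n}$ indices have $\beta_j\le\varepsilon$. There are at least $D$ indices in all, so

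$$\sum_j\beta_j^2\ge\varepsilon^2D-Ce^{16\varepsilon n}.$$

Together with (2.9), this proves (2.8). □

**Theorem 2.6 (Convergence, upper bounds)** *For all $n\ge2$ and $N\ge3$, the worst error $W=W(n,N)$ under* (1.4) *and* (1.5) *satisfies*

$$\log(NW)\le(1-a)\log N+C,\tag{2.11}$$

$$\log(NW)\le\big(1-a-c\min\{\ell,1\}^2\big)\log N+C\sqrt{\log N},\tag{2.12}$$

$$\log(NW)\le C(\log N)^{n/(n+2)}.\tag{2.13}$$

*Proof* It suffices to bound $X=\log\big(Nf_N/(Ar_0^2)\big)$. Lemma 2.2 says that

$$X\le2D,\qquad aL\le\log N-X.$$

With (2.7), this gives $aX\le(1-a)(\log N-X)$, hence (2.11).

Next apply (2.8) with $\varepsilon=\min\{\ell,1\}/32$, so that $e^{16\varepsilon n}\le\sqrt{\log N}$. The same computation gives

$$(1+ac\varepsilon^2)X\le(1-a)\log N+C\sqrt{\log N},$$

hence (2.12).

For (2.13) we may assume $X>0$. Then $L\le(\log N)/a$, and Lemma 2.3 applies. □

Since $z$ is arbitrary in (1.6), the dimension-free bound (2.11) already implies $f_k\to\inf f$, which is [FML12, Theorem 2.7]. The bounds (2.12) and (2.13) measure what is gained in finite dimension. We now examine how much of this gain is optimal.

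## 3 Worst-case illustrations

The examples of this section work for any prescribed parameters $(t_k)$ satisfying (1.5). For large $N$, they all have a $1$-Lipschitz gradient and a minimizer at $z=0$. By Proposition 1.1, they also pass the descent test (1.3) when $m_1\le2a$.

The simplest example is $f(x)=\|x\|^2/(2\sum_{k<N}t_k)$. Its exact proximal iterates satisfy $\|x_N\|\ge\|x_0\|/e$, so

$$W(n,N)\ge c/N.\tag{3.1}$$

Slower examples require iterates that spiral away from the minimizer.

### 3.1 Turning a curve into iterates

We describe a spiral by two curves, $y$ for the position and $\gamma$ for the gradient, with exponential factors removed. The first requirement produces convexity:

$$\langle\gamma(\tau),y(\tau+s)\rangle\le e^{-ps},\qquad\text{with equality for }s=0.\tag{3.2}$$

The second produces the relative error test:

$$\|\gamma+\alpha(qy+\dot y)\|\le(\sigma-\varepsilon)\|\gamma\|\qquad\text{almost everywhere.}\tag{3.3}$$

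**Lemma 3.1** *Let $S=\log(N+1)$, $0<q<1\le p$, $\alpha>0$ and $0<\varepsilon\le\sigma$. Let $y,\gamma:[0,S]\to\mathbb R^n$ be Lipschitz curves satisfying* (3.3), *and satisfying* (3.2) *whenever $\tau,\tau+s\in[0,S]$. Let $\Gamma\ge2$ be an upper bound for $p,\alpha,1/\varepsilon,\|y(0)\|,\|\gamma(0)\|$, and suppose that $\|\dot\gamma\|\le\Gamma\|\gamma\|$ almost everywhere. Then*

$$\log\big(NW(n,N)\big)\ge\frac{2q}{p+q}\log N-C\log\Gamma.$$

*Proof* Put $R^2=4\Gamma^3(2t_{\max}+1)$, and define

$$Y(\tau)=Re^{q\tau}y(\tau),\qquad G(\tau)=R^{-1}e^{-p\tau}\gamma(\tau),\qquad F(x)=\max\Big\{0,\max_{0\le\tau\le S}\langle G(\tau),x\rangle\Big\}.$$

The function $F$ is convex. By (3.2), $F(Y(\tau))=e^{-(p-q)\tau}$ and $G(\tau)\in\partial F(Y(\tau))$.

Let $f(x)=\min_v\{F(v)+\|x-v\|^2/2\}$ be its Moreau envelope. This function is convex and has a $1$-Lipschitz gradient. If $G\in\partial F(Y)$, then $\nabla f(Y+G)=G$ and $f(Y+G)=F(Y)+\|G\|^2/2$ [Mor65]. Also, $f\ge0=f(0)$.

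Introduce the clock

$$\Theta(\tau)=\frac{R^2}{\alpha(p+q)}\big(e^{(p+q)\tau}-1\big).$$

In this time variable, (3.3) reads $\|\mathrm dY/\mathrm d\Theta+G\|\le(\sigma-\varepsilon)\|G\|$. Define $\tau_k$ by $\Theta(\tau_k)=\sum_{i<k}t_i$. Since $R^2\ge\alpha(p+q)t_{\max}$, we have

$$\tau_N\le\frac{\log(N+1)}{p+q}\le S,\qquad\tau_{k+1}-\tau_k\le\frac{\alpha t_k}{R^2}.$$

Set $x_k=Y(\tau_k)+G(\tau_k)$, so that $g_k=G(\tau_k)$. We have $\|\dot G\|\le2\Gamma\|G\|$. For $\tau\in[\tau_k,\tau_{k+1}]$, Gronwall's inequality therefore gives

$$\|G(\tau)-g_{k+1}\|\le\theta_k\|g_{k+1}\|,\qquad\theta_k:=\frac{4\Gamma^2t_k}{R^2}\le\frac{\varepsilon t_k}{2t_{\max}+1}.$$

Integrating over this step, whose duration in $\Theta$ is $t_k$, we find

$$\Delta x_k+t_kg_{k+1}=\int\Big(\frac{\mathrm dY}{\mathrm d\Theta}+G\Big)\mathrm d\Theta+\int(g_{k+1}-G)\,\mathrm d\Theta+(g_{k+1}-g_k).$$

The norm of this vector is at most

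$$\Big[(\sigma-\varepsilon)(1+\theta_k)+\theta_k+\frac{\theta_k}{t_k}\Big]t_k\|g_{k+1}\|\le\sigma t_k\|g_{k+1}\|.$$

Thus (1.4) holds. The conclusion follows from $f_N\ge(N+1)^{-(p-q)/(p+q)}$ and $0<\|x_0\|\le2R\Gamma$. □

### 3.2 Spiralling with random frequencies

Put $p_0=\sqrt{(1+a)/(1-a)}>1$ and $q_0=1/p_0$. Then $2q_0/(p_0+q_0)=1-a$, which is the coefficient in (2.11). We approach these parameters with a curve on a torus whose correlation function is nearly Gaussian. Such curves are provided by the random Fourier features of Rahimi and Recht [RR07].

**Lemma 3.2** *There are constants $\delta_0,C_1$, with $C_1\delta_0<q_0$, such that the following holds. Let $0<\delta\le\delta_0$, $S\ge1/\delta$ and $n\ge C\delta^{-2}\log S$. Then there exist $p\ge1$, with $|p-p_0|\le C\delta$, and smooth curves $y,\gamma:\mathbb R\to\mathbb R^n$ such that:*

(i) *condition* (3.2) *holds for all $\tau\in\mathbb R$ and $|s|\le S$;*

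(ii) *$\|y\|\le2$, $1\le\|\gamma\|\le C$ and $\|\dot\gamma\|\le C$;*

(iii) *for every $q\in[0,q_0-C_1\delta]$, condition* (3.3) *holds with $\varepsilon=a\delta$ and some $\alpha\in(0,C]$.*

*Proof* Let $M=\lfloor(n-1)/2\rfloor$, and draw independent standard normal variables $\omega_1,\dots,\omega_M$. Put

$$v=\frac1M\sum_j\omega_j^2,\qquad h(s)=\frac1M\sum_j\big(\cos\omega_js-p_0\,\omega_j\sin\omega_js\big).$$

The expectation of $h(s)$ is $h_0(s)=(1-p_0s)e^{-s^2/2}$. We claim that, with positive probability,

$$|v-1|\le\delta,\qquad\frac1M\sum_j\omega_j^4\le12,\qquad\sup_{|s|\le S}|h(s)-h_0(s)|\le\delta.\tag{3.4}$$

By Chebyshev's and Markov's inequalities, each of the first two conditions fails with probability at most $1/4$. Under the second, $h-h_0$ has Lipschitz constant at most $C$. It then suffices to check $|h-h_0|\le\delta/2$ on a fixed grid of at most $CS/\delta\le CS^2$ points.

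The summands of $h(s)$ are bounded in absolute value by $1+p_0|\omega_j|$, so they are sub-Gaussian uniformly in $s$. Hoeffding's inequality for such variables [Ver18, Section 2.6] gives

$$\mathbb P\big(|h(s)-h_0(s)|>\delta/2\big)\le2e^{-cM\delta^2}.$$

If the constant in the assumption on $n$ is large enough, the total failure probability on the grid is at most $1/4$. This proves the claim.

Fix frequencies satisfying (3.4), and let $\xi(\tau)=M^{-1/2}(\cos\omega_j\tau,\sin\omega_j\tau)_{j\le M}$. In $\mathbb R^{2M+1}\subset\mathbb R^n$, define

$$y=(\xi,\sqrt\delta),\qquad\gamma=\frac{(\xi-p_0\dot\xi,-\sqrt\delta)}{1-\delta},\qquad p=\frac{p_0v}{1-\delta}.$$

We have $\|\xi\|=1$, $\|\dot\xi\|^2=v$, $\|\ddot\xi\|^2\le12$ and $\langle\xi,\dot\xi\rangle=0$. For small $\delta_0$, this gives (ii) and the assertions on $p$.

For (i), direct computation gives

$$\langle\gamma(\tau),y(\tau+s)\rangle=H(s):=\frac{h(s)-\delta}{1-\delta},$$

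with $H(0)=1$, $H'(0)=-p$ and $H''(0)=-v/(1-\delta)\le-1$. The fourth moment bound gives $|H'''|\le C$, so $H$ is concave on $[-s_0,s_0]$ for a constant $s_0$. For $|s|\le S$ there are three cases.

- If $|s|\le s_0$, then $H(s)\le1-ps\le e^{-ps}$.
- If $s\ge1/p_0$, then $h_0(s)\le0$, so $H(s)\le0$ by (3.4).
- Otherwise $h_0(s)\le1-p_0s$. As $h_0$ is bounded, $H(s)\le1-ps+C\delta(1+|s|)$. For $|s|\ge s_0$ and $p\ge1$ we have $e^{-ps}-(1-ps)\ge c(1+|s|)$. Hence $H(s)\le e^{-ps}$ if $\delta_0$ is small.

For (iii), let $0\le q\le q_0$. The quantities

$$\langle\gamma,qy+\dot y\rangle=q-p,\qquad\|\gamma\|^2=\frac{1+p_0^2v+\delta}{(1-\delta)^2},\qquad\|qy+\dot y\|^2=q^2(1+\delta)+v$$

do not depend on $\tau$. The cosine of the angle between $-\gamma$ and $qy+\dot y$ is therefore within $C\delta$ of

$$\chi(q)=\frac{p_0-q}{\sqrt{(1+p_0^2)(1+q^2)}}=\sin(\arctan p_0-\arctan q).$$

Now $\chi(q_0)=a$, and $\chi'\le-c$ on $[0,q_0]$. For a suitable $C_1$, the cosine is thus at least $a+\delta$ when $q\le q_0-C_1\delta$. The sine is then at most $\sqrt{\sigma^2-2a\delta}\le\sigma-a\delta$. This is (3.3) with $\alpha=(p-q)/\|qy+\dot y\|^2$. Finally, decrease $\delta_0$ if necessary so that $C_1\delta_0<q_0$. □

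**Theorem 3.3 (Slow convergence, high dimension)** *For large $N$ and all $n\ge2$,*

$$\log\big(NW(n,N)\big)\ge\big(1-a-C\sqrt\ell\big)\log N-C\log\log N.\tag{3.5}$$

*Proof* Take $S=\log(N+1)$ and $\delta=\max\{1/S,C_2\sqrt\ell\}$. For a large constant $C_2$, the condition on $n$ in Lemma 3.2 holds.

If $\delta>\delta_0$, then $\sqrt\ell>\delta_0/C_2$, and (3.5) follows from (3.1) by taking $C$ large. Otherwise, apply Lemmas 3.2 and 3.1 with $q=q_0-C_1\delta$. We may take $\Gamma=C\log N$, and we have $2q/(p+q)\ge1-a-C\delta$. □

### 3.3 Extending the horizon

When $\ell$ is large, the dimension is too small for Lemma 3.2 to cover the whole interval $[0,\log(N+1)]$. We then use that lemma only for bounded time lags $s$. Longer lags are handled by extra coordinates, which contribute a negative term to (3.2) and move slowly enough to preserve (3.3).

These coordinates come from a path that stays away from its past, lifted to a paraboloid as in the classical construction of Delaunay triangulations. We find the path with the Lovász local lemma [EL75], in the following form. Suppose that each of finitely many events has probability at most $P$ and is independent of the family of all the others except at most $\Delta\ge1$ of them. If $4P\Delta\le1$, then with positive probability none of the events occurs.

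**Lemma 3.4** *Let $B\ge1$ and $c_0=1/(192^2B)$. Let $n'\ge2$ be an integer, and let $0<\zeta\le1$, $T\ge1$ and $S>0$. There are Lipschitz curves $\hat y,\hat\gamma:[0,S]\to\mathbb R^{n'+2}$ with*

$$\|\hat y\|\le\zeta T,\qquad\|\dot{\hat y}\|\le\zeta,\qquad\|\hat\gamma\|\le\zeta,\qquad\|\dot{\hat\gamma}\|\le\zeta,$$

*such that $\langle\hat\gamma(\tau),\hat y(\tau+s)\rangle$ is always nonpositive, vanishes for $s=0$, and is at most $-B$ whenever*

$$T\le|s|\le T':=(c_0\zeta^2T)^{n'/2}.$$

*Proof* If $T'<T$, take both curves to be zero. Otherwise define $\psi>0$ by $\psi^2=256B/(\zeta^2T)$. Then $T'=(12\psi)^{-n'}$, so $\psi<1$.

Draw points $v_0,\dots,v_{\lfloor2S/T\rfloor+1}$ independently and uniformly in the unit ball of $\mathbb R^{n'}$. For $2\le i-j\le3T'/T$, consider the event that the segments $[v_j,v_{j+1}]$ and $[v_i,v_{i+1}]$ are at distance less than $\psi$.

To bound its probability, choose at most $2/\psi$ parameter values such that every point of $[0,1]$ is within $\psi/2$ of one of them. If the event occurs, some pair of these values gives points of the two segments at distance at most $3\psi$. For a fixed pair, one of $v_j,v_{j+1}$ has coefficient at least $1/2$. Given the other three endpoints, it must lie in a ball of radius $6\psi$. The probability is thus at most $P=4\psi^{-2}(6\psi)^{n'}$.

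Each event involves four points, each point belongs to at most two segments, and each segment appears in at most $6T'/T$ events. We may therefore take $\Delta=48T'/T$. Since $T\psi^2\ge256$,

$$4P\Delta=\frac{768\,T'(6\psi)^{n'}}{T\psi^2}\le3\cdot2^{-n'}\le1.$$

By the local lemma, we can fix the points so that none of the events occurs.

Let $\xi$ be the piecewise affine curve with $\xi(jT/2)=v_j$. Then $\|\xi\|\le1$ and $\|\dot\xi\|\le4/T$. If $T\le|s|\le T'$, the indices of the segments used at times $\tau$ and $\tau+s$ differ by at least $2$ and at most $3T'/T$. Hence $\|\xi(\tau+s)-\xi(\tau)\|\ge\psi$. Set

$$\hat y=\frac{\zeta T}{16}\big(\xi,\|\xi\|^2,1\big),\qquad\hat\gamma=\frac\zeta{16}\big(2\xi,-1,-\|\xi\|^2\big).$$

The four norm bounds follow from those on $\xi$ and $\dot\xi$. The remaining assertions follow from

$$\langle\hat\gamma(\tau),\hat y(\tau+s)\rangle=-\frac{\zeta^2T}{256}\,\|\xi(\tau+s)-\xi(\tau)\|^2.\qquad\square$$

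We call such a pair of curves a *corrector* for the lags in $[T,T']$.

**Theorem 3.5 (Slow convergence, low dimension)** *There is a constant $C_3$ such that, for large $N$, $m=\lceil C_3\log\log\log N\rceil$ and $n\ge m+3$,*

$$\log\big(NW(n,N)\big)\ge c\,(\log N)^{1-2/(n-m)}.\tag{3.6}$$

*Proof* We will use Lemma 3.2 with $\delta=\delta_0$ and $q=0$. Its bounds do not depend on the horizon, so we can fix constants in the following order:

- $\varepsilon_0=a\delta_0$;
- an upper bound $\bar\alpha$ for $\alpha$, and an upper bound $B\ge1$ for $2\|\gamma\|$, which determines $c_0$;
- $\zeta\in(0,1)$ with $(2+6\bar\alpha)\zeta\le\varepsilon_0/2$;
- $T_0\ge\max\{1/\delta_0,\ c_0^{-10},\ (2/\zeta)^4\}$.

Apply Lemma 3.2 with horizon $T_0$. It provides numbers $p,\alpha$ and curves $y^0,\gamma^0$ in a space of constant dimension $n_0$. Put

$$S=\log(N+1),\qquad n'=n-m,\qquad T=\frac{S^{2/n'}}{c_0\zeta^2},\qquad T_j=T_0^{2^j}.$$

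Let $I\ge0$ be the least integer with $T_I\ge T$. Since $T\le CS$, we have $I\le C\log\log\log N$.

For each $j<I$, apply Lemma 3.4 with $(n',\zeta,T)$ replaced by $(10,T_j^{-1/4},T_j)$. Since $(c_0T_j^{1/2})^5\ge T_j^2$, this gives a corrector in $\mathbb R^{12}$ for the lags in $[T_j,T_{j+1}]$. Note that $\sum_jT_j^{-1/4}\le2T_0^{-1/4}\le\zeta$.

Apply Lemma 3.4 once more, with $(n',\zeta,T)$ itself. This gives a corrector in $\mathbb R^{n'+2}$ for the lags in $[T,S]$.

Form $y$ and $\gamma$ by appending all these correctors to $y^0$ and $\gamma^0$ in orthogonal coordinates. The total dimension is $n_0+12I+n'+2$, which is at most $n$ if $C_3$ is large enough.

We first check (3.2). For $|s|\le T_0$ it holds for $y^0,\gamma^0$, and the correctors contribute nonpositive terms that vanish at $s=0$. For $T_0<|s|\le S$, the pair $y^0,\gamma^0$ contributes at most $B$, while some corrector contributes at most $-B$. The total is then nonpositive.

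To check (3.3), take $q=1/T\le\zeta$. Since $T_j<T$ for $j<I$, we have $\|y\|\le2+2\zeta T$, so $\|qy\|\le4\zeta$. The correctors contribute at most $2\zeta$ in norm to each of $\gamma$, $\dot\gamma$ and $\dot y$. Using $\|\gamma\|\ge\|\gamma^0\|\ge1$, we obtain

$$\|\gamma+\alpha(qy+\dot y)\|\le(\sigma-\varepsilon_0)\|\gamma^0\|+(2+6\alpha)\zeta\le\Big(\sigma-\frac{\varepsilon_0}2\Big)\|\gamma\|.$$

Lemma 3.1 now applies with $\Gamma=C\log N$. It gives

$$\log(NW)\ge\frac{\log N}{pT}-C\log\log N\ge c(\log N)^{1-2/n'}-C\log\log N.$$

Since $n'\ge3$, the last term can be absorbed for large $N$. □

### 3.4 Comparing the bounds

**Theorem 3.6 (Worst-case rate, critical dimension)** *Fix $\sigma\in(0,1)$ and $0<t_{\min}\le t_{\max}<+\infty$, and let $W$ be defined by* (1.6).

(i) *For large $N$ and $n^2\ge\log\log N\cdot\log\log\log N$,*

$$\frac1N\exp\big(c(\log N)^{1-2/n}\big)\le W(n,N)\le\frac1N\exp\big(C(\log N)^{1-2/n}\big).$$

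(ii) *Let $n=n(N)\ge2$ be any sequence of dimensions. As $N\to\infty$,*

$$W(n,N)=N^{-1+o(1)}\iff\frac n{\log\log N}\to0,$$

$$W(n,N)=N^{-\sqrt{1-\sigma^2}+o(1)}\iff\frac n{\log\log N}\to\infty.$$

(iii) *For large $n$, $\ \sup_NN\,W(n,N)\ge\exp\exp\exp(cn)$.*

*Proof* (i) For large $N$, the assumption implies $n\ge2m+3$, with $m$ as in Theorem 3.5. Hence

$$\Big(\frac2{n-m}-\frac2{n+2}\Big)\log\log N\le\frac{4(m+2)\log\log N}{n^2}\le C.$$

The right-hand sides of (2.13) and (3.6) are therefore both of order $(\log N)^{1-2/n}$.

(ii) Recall that $1-\rho=\log(NW)/\log N$. For $n\ge2$, (3.1) and (2.13) give

$$-\frac C{\log N}\le1-\rho\le Ce^{-\ell}.$$

Thus $\ell\to\infty$ implies $\rho\to1$. If $\ell$ stays bounded along a subsequence, then (i) eventually applies along it and gives $1-\rho\ge ce^{-2\ell}$. In that case $\rho$ does not tend to $1$.

The second equivalence follows from (2.12) and (3.5), which read

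$$c\min\{\ell,1\}^2-\frac C{\sqrt{\log N}}\le\rho-a\le C\sqrt\ell+\frac{C\log\log N}{\log N}.\tag{3.7}$$

(iii) Take $N=\lfloor\exp\exp\exp(n/(2C_3))\rfloor$. For large $n$ we have $n\ge m+3$, so (3.6) gives $\log(NW)\ge c(\log N)^{1/3}$. The assertion follows with a smaller constant $c$. □

## 4 Conclusions, perspectives

The assumptions of [FML12, Theorem 2.7] are enough for a rate of convergence, with neither bounded sublevel sets nor a minimizer. The exponent of this rate is governed by $\ell=(\log\log N)/n$. It approaches that of the exact proximal algorithm precisely when $\ell\to\infty$, and it approaches $\sqrt{1-\sigma^2}$ precisely when $\ell\to0$. For the tolerance $\sigma=0.9$ used in the experiments of [FML12], the latter value is about $0.44$.

These results have three limitations.

- The examples use adversarial errors, and the constants have not been optimized. They describe what the stopping test permits, not the typical behaviour of a quasi-Newton inner solver.
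- Below the range of Theorem 3.6(i), and in particular for fixed $n$, we determine the exponent of $N$. We do not claim that the subpolynomial factor in (2.13) is necessary there.
- For small $\ell$, (3.7) leaves a gap between $\ell^2$ and $\sqrt\ell$. Both bounds rest on estimates for nearly orthogonal vectors, so finer results on spherical codes may help to narrow it.

## References

[ABS13] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[BTB23] M. Barré, A. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Mathematical Programming*, 201:185–230, 2023.

[DDD19] A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *Journal of Optimization Theory and Applications*, 182:81–109, 2019.

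[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[EL75] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, volume II, pages 609–627. North-Holland, 1975.

[FML12] M. Fuentes, J. Malick, and C. Lemaréchal. Descentwise inexact proximal algorithms for smooth optimization. *Computational Optimization and Applications*, 53:755–769, 2012.

[GIS01] R. Gárciga Otero, A. N. Iusem, and B. F. Svaiter. On the need for hybrid steps in hybrid proximal point methods. *Operations Research Letters*, 29:217–220, 2001.

[Gül91] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29:403–419, 1991.

[HS05] C. Humes and P. J. S. Silva. Inexact proximal point algorithms and descent methods in optimization. *Optimization and Engineering*, 6:257–271, 2005.

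[LSV26] M. S. Louzeiro, R. Serra, and S. Vieira. Inexact proximal method on Hadamard manifolds. arXiv:2611.26873, 2026.

[Mor65] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[MP91] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

[MS13] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23:1092–1125, 2013.

[Ran55] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

[RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems 20*, 2007.

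[SS99] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6:59–70, 1999.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
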